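# A Sharp Approximation Threshold for the Minimization of Decision Trees under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a decision tree with $N$ leaves, one would like to find an equivalent tree whose size is close to the minimum size $s$. Sieling proved that no constant performance ratio is attainable in polynomial time unless P = NP. We locate the threshold of approximability under the stronger assumption that the randomized Exponential Time Hypothesis holds. Under this hypothesis no polynomial time algorithm has a performance ratio of $N/2^{\omega(\sqrt{\log N})}$, and none guarantees size $s^{o(\log s)}$. Both bounds are best possible: for all constants $C,\delta>0$, the ratio $N/2^{C\sqrt{\log N}}$ (for large $N$) and the size $O(s^{\delta\log s})$ are attainable in deterministic polynomial time.

## 1. Introduction

A decision tree evaluates a Boolean function by asking for one variable at a time. Its internal nodes carry variables and have one successor for each of the values 0 and 1. Its leaves carry function values. The size $|T|$ of a tree $T$ is the number of its leaves, and $\mathrm{DT}(f)$ is the smallest size of a tree for $f$. Trees for the same function may differ greatly in size. Since a small tree is easier to store and to understand, the following problem arises.

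**MinDT**

Instance: A decision tree $T$ of size $N$, which represents a Boolean function $f$.

Problem: Find a decision tree for $f$ of size $s=\mathrm{DT}(f)$.

Zantema and Bodlaender [18] proved that MinDT is NP-hard. Sieling [16] excluded all constant performance ratios under the assumption P ≠ NP. He creates a small gap and enlarges it by taking parities of independent copies of the function. With polylogarithmically many copies, the same method excludes the ratio $2^{(\log s)^\gamma}$ for each $\gamma<1$, unless NP has quasipolynomial time algorithms. Koch, Strassle and Tan [11, 13] gave simpler proofs and extended these bounds to trees that may err and to learning with queries. We know of no stronger published bound for MinDT.

On the other hand, returning the input gives the ratio $N$. The method of Ehrenfeucht and Haussler [6] yields a tree of size $s^{O(\log s)}$ in time $s^{O(\log s)}\mathrm{poly}(N)$, and an optimal tree can be found by dynamic programming in exponential time [8]. We close the gap between the upper and lower bounds under the randomized Exponential Time Hypothesis (rETH).

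**Theorem 1:** *Assume rETH. Then no polynomial time algorithm for MinDT, deterministic or randomized, has a performance ratio of $N/2^{\psi(N)}$ for a function $\psi$ with $\psi(N)/\sqrt{\log N}\to\infty$. Furthermore, no such algorithm guarantees an output of size $s^{o(\log s)}$.*

**Theorem 2:** *For each $\delta>0$ there is a deterministic polynomial time algorithm for MinDT whose output has size $O(s^{\delta\log s})$. For each $C>0$ there is one with the performance ratio $N/2^{C\sqrt{\log N}}$ for all sufficiently large $N$.*

The assumption in Theorem 1 is stronger than P ≠ NP, and an NP-hardness proof for these ratios is not to be expected. We show at the end of Section 6 that one of the excluded ratios is attainable in quasipolynomial time.

Superpolynomial gaps were known for problems in which the function matters only on the support of a distribution. See Koch, Strassle and Tan [12] for decision trees and Cavalar, de Rezende, Gray and Santhanam [4] for monotone circuits. In MinDT the small tree has to be correct on all inputs, and the reduction has to write down an equivalent tree without knowing a witness.

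Our starting point is an idea from proof complexity. Atserias and Müller [2] associate with a formula a game in which a satisfying assignment allows one player to catch the other in a contradiction. De Rezende [15] handles blocks of $\sqrt n$ of the $n$ variables at a time and restricts pointers to the edges of a sparse expander. This approach was developed further in [3, 4], and in [4] a contradiction is found with $O(\sqrt n)$ questions. We use these ideas. However, with a single contradiction our conversion into a total function would lose a logarithmic factor in the exponent. We therefore design a game in which a constant fraction of the total effort leads to contradictions. It combines hashing in the manner of Merkle [14] with expander layers of geometrically decreasing size, as in the codes of Spielman [17].

The proof of Theorem 1 has three parts. We analyze the game in Section 3. In Section 4 we convert it into instances of MinDT whose optimum is either $2^{O(\sqrt n)}$ or $2^{\Omega(n)}$. In Section 5 we show that even a very weak approximation algorithm separates these cases if it is applied repeatedly to its own output. Theorem 2 is proved in Section 6 by refining the method of Ehrenfeucht and Haussler.

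## 2. Preliminaries

Logarithms have base 2, and $[\ell]=\{1,\dots,\ell\}$. An algorithm for MinDT has the performance ratio $R(N)$ if on inputs of size $N$ it outputs an equivalent tree of size at most $R(N)\cdot\mathrm{DT}(f)$. A randomized algorithm has to meet its guarantee with probability at least $2/3$. We use the following hypothesis [5, 10].

**rETH:** There is some $\varepsilon>0$ such that no randomized algorithm with error at most $1/3$ decides the satisfiability of 3-CNF formulas with $n$ variables in time $O(2^{\varepsilon n})$.

A tree of minimum size never queries a variable twice on a path. Replacing a variable by a constant does not increase the size of a tree. The equivalence of two trees can be checked in polynomial time by inspecting all pairs of leaves. Hence, we can also decide in polynomial time whether a tree represents a constant function, and which variables are *essential*, i.e., influence the function.

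**Codes.** For each $\ell\ge1$ we fix a code $E_\ell:\{0,1\}^\ell\to\{0,1\}^{8\ell}$ with minimum distance at least $2\ell$. A Hamming ball of radius $2\ell$ in $\{0,1\}^{8\ell}$ has at most $2^{7\ell}$ elements, so the greedy algorithm finds such a code in time $2^{O(\ell)}$. Let $\mathrm{Dec}_\ell(y)$ be the first message whose codeword is nearest to $y$. Then

$$\mathrm{Dec}_\ell(y)\ne z\quad\Longrightarrow\quad y\text{ and }E_\ell(z)\text{ differ in at least }\ell\text{ positions.}\tag{1}$$

**Expanders.** For each square number $\ell$ there is an explicit 8-regular multigraph $G_\ell$ with $\ell$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. These are the Margulis–Gabber–Galil graphs, see [9, Section 8]. Let $\lambda=5\sqrt2/8<1$, and let $P$ be the transition matrix of the random walk on $G_\ell$. For every function $F$ from the vertices to $[0,1]$ with mean $\bar F$, and every integer $e\ge0$, it follows that

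$$\frac1\ell\sum_v\bigl((P^eF)(v)-\bar F\bigr)^2\le\lambda^{2e}.\tag{2}$$

Let $B$ be a set of vertices of density $b>0$. Applying (2) to its indicator function shows that at most $\ell\lambda^{2e}/b^2$ vertices have distance more than $e$ from $B$. Summing over $e$ gives

$$\sum_v\mathrm{dist}(v,B)\le 5\ell/b^2.\tag{3}$$

**Correlation.** We use the Harris–FKG inequality [7] in the following form. Consider independent random variables with values in finite totally ordered sets, and events that are increasing in each variable. Then the probability that all these events occur is at least the product of their probabilities.

## 3. A Game for Satisfiability

Let $\Phi$ be a 3-CNF formula with $n$ variables and without empty or repeated clauses. Let $k=4^H$ be the smallest power of 4 with $k^2/8\ge n$. Then $k^2<128n$. After adding dummy variables, we arrange the variables in $k$ columns of length $k/8$. In Sections 3 and 4 we assume that $n$ is sufficiently large, and all constants hidden in asymptotic notation are absolute.

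**The network.** There are layers $V_0,\dots,V_H$ of vertices with $|V_h|=k/4^h$. We identify $V_0$ with $[k]$ and write $V_H=\{v^*\}$. Fix a constant $e$ with $\lambda^{2e}<1/(160\cdot80^2)$, and let $D=4\cdot8^e$ and $\Delta=8D$.

Each $v\in V_h$ with $h\ge1$ has a list $v[1],\dots,v[D]\in V_{h-1}$ of children, possibly with repetitions. To define it, fix a bijection between $V_{h-1}$ and $V_h\times[4]$. For each walk of length $e$ from $v$ in $G_{|V_h|}$, list the four vertices whose first component is the endpoint of the walk. Every vertex has at most $D$ parents.

For $X\subseteq V_{h-1}$, apply (2) to $F(w)=|X\cap(\{w\}\times[4])|/4$. Chebyshev's inequality yields the following property.

- **(N)** Let $X\subseteq V_{h-1}$ have density $x$. For all $v\in V_h$, except for a fraction of less than $1/160$, the fraction of indices $r\in[D]$ with $v[r]\in X$ differs from $x$ by at most $1/80$.

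A *label* is a string in $\{0,1\}^k$, and a *cell* is a pair $(v,u)$ of a vertex and a label. A *tuple* $p=(v,u_1,\dots,u_D)$ consists of a vertex $v\notin V_0$ and $D$ labels. The game depends on a table $\Gamma$ that assigns a label $\Gamma(p,y)$ to each tuple $p$ and each $y\in[\Delta]$. The cells $(v[r],u_r)$ are the *inputs* of $p$, and the cells $(v,\Gamma(p,y))$ are its *outputs*.

**Patterns and challenges.** A *pattern* is a triple $\tau=(g,\varphi,\sigma)$. Here $g\in[H]$ is its *level*, and $\sigma:V_{g-1}\to\{0,1\}$. The function $\varphi$ maps a label $u$ either to a fixed bit of $u$ or to a fixed bit of $E_k(u)$. A tuple $(v,u_1,\dots,u_D)$ with $v\in V_g$ *matches* $\tau$ if $\varphi(u_r)=\sigma(v[r])$ for all $r$.

There are two kinds of *challenges*. Each challenge has a set of patterns as its *replies*.

1. Every pair $(g,j)\in[H]\times[8k]$ is a challenge. Its replies are all patterns $(g,\varphi,\sigma)$ in which $\varphi(u)$ is the $j$th bit of $E_k(u)$.
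2. Every clause of $\Phi$ is a challenge. Its replies are the patterns $(1,\varphi,\sigma)$ such that, for some $j\in[k]$, the value $\varphi(u)$ is the $j$th bit of $u$, and $\sigma=E_{k/8}(z)$ for an assignment $z$ to column $j$ that makes a literal of the clause true.

The number of challenges is polynomial in $k$.

**Questions and conflicts.** A Prover asks an Adversary questions of three kinds.

- $\mathrm{Merge}(p)$, for a tuple $p$. The answer is an element of $[\Delta]$.
- $\mathrm{Challenge}(u)$, for a label $u$. The answer is a challenge.
- $\mathrm{Bad}(v,u,\tau)$, for a cell $(v,u)$ with $v\in V_h$ and a pattern $\tau$ of level at most $h$. The answer is 0 or 1.

Informally, Merge gives a short name to the labels of the children of a vertex. A label of $v^*$ thus names an entire assignment, and the Adversary has to say what is wrong with it.

A *conflict* is a list of questions with answers of one of the following forms, where $p=(v,u_1,\dots,u_D)$ and $\tau$ has level $g$.

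- **(C1)** $\mathrm{Challenge}(u)=\chi$ and $\mathrm{Bad}(v^*,u,\tau)=0$, where $\tau$ is a reply to $\chi$.
- **(C2)** $\mathrm{Merge}(p)=y$ and $\mathrm{Bad}(v,\Gamma(p,y),\tau)=1$, where $v\in V_g$ and $p$ matches $\tau$.
- **(C3)** $\mathrm{Merge}(p)=y$, $\mathrm{Bad}(v,\Gamma(p,y),\tau)=1$ and $\mathrm{Bad}(v[r],u_r,\tau)=b_r$ for all $r\in[D]$, where $v\in V_h$ with $h>g$ and $\sum_r b_r<D/40$.

There are $2^{O(k)}$ questions and conflicts, and they can be listed in time $2^{O(k)}$.

**Costs.** Let $Z$ be the smallest power of 4 with $Z\ge(\Delta+2)k$. The vertices of $G_Z$ are called *slots*. A *weighted question* $(q,S)$ consists of a question $q$ and a nonempty set $S$ of slots such that $q$ has at most $2^{|S|}$ possible answers. Its cost is $|S|$. A slot $t$ is *marked* in a play if there is a conflict each of whose answers was received for a weighted question whose slot set contains $t$.

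**Theorem 3:**

*(i) If $\Phi$ is satisfiable, then for every $\Gamma$ the Prover has a strategy that asks weighted questions of total cost $O(k)$ and marks at least $k/160$ slots, whatever the answers are.*

*(ii) If $\Phi$ is not satisfiable and $\Gamma$ is uniformly random, then with probability $1-o(1)$ the Adversary has a deterministic strategy with the following properties. It answers any $k^3$ questions asked one after another, gives equal answers to equal questions, and never gives all the answers of a conflict.*

**Proof of Theorem 3(i):** Encode each column of a satisfying assignment by $E_{k/8}$. The result is a $k\times k$ matrix. For $w\in V_0$ let $u_w$ be its $w$th row. Put

$$W_h=|V_h|\cdot\Delta2^h=\Delta k/2^h.$$

The Prover plays in rounds. Each round has a start layer $h_0$, which is 1 in the first round, and consists of three steps.

1. For $h=h_0,\dots,H$ and each $v\in V_h$, choose a new set $S_v$ of $\Delta2^h$ slots not used before. Ask $(\mathrm{Merge}(p_v),S_v)$, where $p_v=(v,u_{v[1]},\dots,u_{v[D]})$. If the answer is $y$, set $u_v=\Gamma(p_v,y)$. The layers below $h_0$ keep their tuples, labels and slot sets.
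2. Ask $(\mathrm{Challenge}(u_{v^*}),S_{v^*})$. This is a weighted question because $|S_{v^*}|=\Delta\sqrt k$. Choose a reply $\tau=(g,\varphi,\sigma)$ to the answer such that $\sigma(w)=\varphi(u_w)$ for all $w\in V_{g-1}$. For a challenge of the first kind every $\sigma$ is allowed. For a clause, use the column of a true literal.
3. For $h=H,H-1,\dots,g$, ask $(\mathrm{Bad}(v,u_v,\tau),S_v^+)$ for all $v\in V_h$. Here $S_v^+$ is the union of $S_v$ and the slot sets of the parents of $v$. Call a layer *low* if the fraction of answers 1 in it is less than $1/80$. Stop after the first low layer.

We determine a layer $h^*\ge1$ such that $S_v$ is completely marked for at least a fraction $1/160$ of the vertices $v\in V_{h^*}$.

**Case 1:** Layer $H$ is low. We have a conflict (C1) marking $S_{v^*}$. Let $h^*=H$.

**Case 2:** No layer is low. Each $p_v$ with $v\in V_g$ matches $\tau$. Hence, every $v\in V_g$ with answer 1 yields a conflict (C2) marking $S_v$. Let $h^*=g$.

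**Case 3:** The first low layer is $h<H$. Let $h^*=h+1$. At least a fraction $1/80$ of $V_{h^*}$ has answer 1. By (N), less than a fraction $1/160$ of $V_{h^*}$ has $D/40$ or more children with answer 1, counted with multiplicity. Each remaining $v$ with answer 1 yields a conflict (C3). It marks $S_v$, since $S_v$ is contained in $S_v^+$ and in all $S_{v[r]}^+$.

The next round has the start layer $h^*$. In particular, the slot sets of this layer are replaced. Each round therefore contributes at least $W_{h^*}/160$ marked slots that are not counted in any other round. The Prover stops as soon as the sum of the values $W_{h^*}$ reaches $k$. Then at least $k/160$ slots are marked.

It remains to bound the resources. Step 1 uses at most $2W_{h_0}$ slots. The values $W_{h^*}$ of all rounds except the last one add up to less than $k$. Thus all executions of Step 1 together use at most $2W_1+2k\le Z$ slots, and their cost is the same number. Step 2 costs $W_H\le W_{h^*}$. Step 3 visits only layers $h\ge h^*-1$ and spends at most $(1+2D)W_h$ on layer $h$, so it costs $O(W_{h^*})$. The sum of all values $W_{h^*}$ is at most $k+W_1=O(k)$. □

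For part (ii) we need two lemmas. We call $\Gamma$ *expanding* if every set of $l\le20k^3$ tuples has at least $\frac34\Delta l$ different outputs.

**Lemma 4:** *A uniformly random table $\Gamma$ is expanding with probability $1-o(1)$.*

**Proof:** Fix $l$ tuples and reveal their $\Delta l$ outputs one by one. Each output repeats an earlier one with conditional probability at most $\Delta l/2^k$. Hence, the probability of at least $\Delta l/4=2Dl$ repetitions is at most $2^{\Delta l}(\Delta l/2^k)^{2Dl}$. There are at most $k2^{Dk}$ tuples. The probability that $\Gamma$ is not expanding is therefore at most

$$\sum_{l\ge1}\left(k\,2^\Delta(20\Delta k^3)^{2D}\,2^{-Dk}\right)^l=o(1).\qquad\square$$

An *interpretation* $I$ assigns a tuple $I(v,u)=(v,u_1,\dots,u_D)$ to each cell $(v,u)$ with $v\notin V_0$. Given $I$ and a pattern $\tau$ of level $g$, we define which cells are *$\tau$-bad*. For $v\in V_g$, the cell $(v,u)$ is $\tau$-bad if $I(v,u)$ does not match $\tau$. In the higher layers it is $\tau$-bad if the input $(v[r],u_r)$ of $I(v,u)$ is $\tau$-bad for at least $D/40$ indices $r$.

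**Lemma 5:** *Let $\Phi$ be unsatisfiable. For each interpretation and each label $u$ there is a challenge $\chi$ such that $(v^*,u)$ is $\tau$-bad for all replies $\tau$ to $\chi$.*

**Proof:** Assume that every challenge has a reply $\tau$ for which $(v^*,u)$ is not $\tau$-bad. Starting with $u_{v^*}=u$, we choose labels $u_v$ layer by layer. Call $v$ *faithful* if $I(v,u_v)=(v,u_{v[1]},\dots,u_{v[D]})$. We shall ensure that at least $3/5$ of the vertices in each of $V_1,\dots,V_H$ are faithful.

Suppose that the layers $h,\dots,H$ are labeled, where $h\ge1$, and that the layers above $h$ meet this requirement. Then the following holds.

- **(P)** If $\tau$ has level $h$ and $(v,u_v)$ is $\tau$-bad for at least $1/20$ of the vertices $v\in V_h$, then $(v^*,u)$ is $\tau$-bad.

Indeed, suppose that at least $1/20$ of the chosen cells in some layer are $\tau$-bad. By (N), all but a fraction $1/160$ of the vertices in the layer above have at least $(1/20-1/80)D\ge D/40$ children with $\tau$-bad chosen cells. The faithful ones among them have $\tau$-bad chosen cells themselves. They form a fraction of at least $3/5-1/160\ge1/20$, and (P) follows by induction.

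Now we label $V_{h-1}$. For each $j\in[8k]$ take a reply $\tau_j=(h,\varphi_j,\sigma_j)$ to $(h,j)$ for which $(v^*,u)$ is not $\tau_j$-bad. For $w\in V_{h-1}$ put

$$y_w=(\sigma_1(w),\dots,\sigma_{8k}(w))\quad\text{and}\quad u_w=\mathrm{Dec}_k(y_w).$$

By (P), for each $j$ less than $1/20$ of the chosen cells in layer $h$ are $\tau_j$-bad. Hence, less than $2/5$ of them are $\tau_j$-bad for $k$ or more indices $j$. Let $(v,u_v)$ be any other chosen cell in this layer, and let $I(v,u_v)=(v,u'_1,\dots,u'_D)$. For each $r$, the words $E_k(u'_r)$ and $y_{v[r]}$ differ in less than $k$ positions. By (1) we get $u'_r=u_{v[r]}$. Thus $v$ is faithful, and layer $h$ meets the requirement.

Finally, consider the matrix with the rows $u_w$, $w\in V_0$. Decoding its columns by $\mathrm{Dec}_{k/8}$ gives an assignment, which falsifies some clause. Let $\tau=(1,\varphi,\sigma)$ be any reply to this clause, belonging to column $j$ and with $\sigma=E_{k/8}(z)$. Since $z$ satisfies the clause, column $j$ does not decode to $z$. By (1), the set $X=\{w\mid\varphi(u_w)\ne\sigma(w)\}$ has density at least $1/8$.

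By (N), all but a fraction $1/160$ of $V_1$ have a child in $X$. The faithful ones among them have $\tau$-bad chosen cells. Hence, $(v^*,u)$ is $\tau$-bad by (P). This holds for all replies to the clause, contrary to the assumption. □

**Proof of Theorem 3(ii):** By Lemma 4 we may assume that $\Gamma$ is expanding. We use a closure argument of the kind familiar from Alekhnovich and Razborov [1]. The Adversary maintains a set $F$ of *frozen* cells, a set $A$ of tuples, and an injective map $\mu$ that assigns to each $p\in A$ one of its outputs. Initially both sets are empty. There are two invariants.

- **(I1)** All inputs and outputs of tuples in $A$ are frozen.
- **(I2)** Each tuple outside $A$ has at most $\Delta/2$ different frozen outputs.

To *insert* a tuple means to add it to $A$ and to freeze its inputs and outputs. A *request* either freezes one cell or inserts one tuple. After a request, the Adversary inserts tuples violating (I2), one at a time, until there are none. We call these insertions *forced*. Afterwards $\mu$ is extended to the new tuples.

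We show that $Q=2k^3$ requests can be processed. A request freezes at most $\Delta+D$ new cells, and a forced insertion freezes at most $\Delta/2+D$. After $l\le20k^3$ forced insertions in total, expansion therefore gives

$$\tfrac34\Delta l\le|F|\le\tfrac98\Delta Q+\tfrac58\Delta l,$$

so $l\le9Q$. In particular, $l$ never reaches $9Q+1\le20k^3$, and $|A|\le10Q=20k^3$ at all times.

Consider any $l$ of the tuples that became members of $A$ while the current request was processed. They have at least $\frac34\Delta l$ outputs. By (I2), at most $\Delta l/2$ of these were frozen before the request, so at least $l$ were not. By Hall's theorem, $\mu$ can be extended injectively using only cells that were not frozen before the request. The Adversary chooses such an extension by a fixed rule.

The current interpretation is given by $I(\mu(p))=p$ for $p\in A$, and by $I(v,u)=(v,0^k,\dots,0^k)$ for all other cells with $v\notin V_0$. Before the play, the Adversary requests all cells $(v,0^k)$. There are less than $2k$ of them. Then each question is handled by one request.

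- For $\mathrm{Merge}(p)$ with $p=(v,u_1,\dots,u_D)$, request $p$. Answer the least $y$ with $(v,\Gamma(p,y))=\mu(p)$.
- For $\mathrm{Bad}(v,u,\tau)$, request $(v,u)$. Answer 1 iff this cell is $\tau$-bad.
- For $\mathrm{Challenge}(u)$, request $(v^*,u)$. Answer the first challenge with the property of Lemma 5.

Altogether there are at most $k^3+2k\le Q$ requests.

If a cell is frozen when an answer is given, its tuple under $I$ never changes afterwards, and the inputs of this tuple are frozen as well. By induction on the layer, whether the cell is $\tau$-bad never changes either. Hence, all answers agree with the final $I$ and $\mu$, and repeated questions receive equal answers. The choice of the challenges excludes (C1). An answer $\mathrm{Merge}(p)=y$ implies $I(v,\Gamma(p,y))=p$, so the definition of $\tau$-bad cells excludes (C2) and (C3). □

## 4. A Gap Reduction for MinDT

We now convert the game into a Boolean function. A parameter $J$ controls both the gap and the size of the tree that the reduction writes down.

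**Theorem 6:** *There are a constant $c_0$ and a randomized algorithm with the following properties. Given $\Phi$ as in Section 3 and $J\in[k]$, it computes in time $2^{c_0Jk}$ a decision tree of size at most $2^{c_0Jk}$ for a function $f$. If $\Phi$ is satisfiable, then always $\mathrm{DT}(f)\le2^{c_0k}$. Otherwise $\mathrm{DT}(f)\ge2^{Jk/128}$ with probability $1-o(1)$.*

**Proof:** Choose $\Gamma$ uniformly at random. All distances between slots refer to $G_Z$.

For each weighted question $(q,S)$ we introduce a *block* of $8|S|$ pairs of *answer variables*. The two variables of a pair are *partners*. The *word* of an assignment to the block is the string $y\in\{0,1\}^{8|S|}$ of the parities of the pairs. We fix a surjection from $\{0,1\}^{|S|}$ onto the possible answers to $q$. The assignment *gives* the answer to which $\mathrm{Dec}_{|S|}(y)$ is mapped.

A *certificate* $c$ consists of a conflict $(q_1,a_1),\dots,(q_l,a_l)$, weighted questions $(q_1,S_1),\dots,(q_l,S_l)$, and assignments $\beta_1,\dots,\beta_l$ to their blocks that give the answers $a_1,\dots,a_l$. For a slot $t$ let

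$$\rho(c,t)=1+\max\{\mathrm{dist}(t,S_1),\dots,\mathrm{dist}(t,S_l)\}.$$

Since $G_Z$ is connected, $\rho(c,t)\le Z$. A *key* is a triple $\kappa=(c,t,i)$ with an integer $0\le i<\rho(c,t)$. Because $l\le D+2$ and $Z=O(k)$, there are $2^{O(k)}$ keys.

The *objects* are the $M=J2^k$ pairs $o=(j,x)\in[J]\times\{0,1\}^k$. Independently for each object we make the following random choices.

- We choose a slot $t(o)$ and a number $z(o)\in\{0,\dots,Z-1\}$ uniformly and independently.
- We choose a monomial $m'_o$ over the answer variables. Each variable of the block $(q,S)$ is included independently with probability $\pi(S,t(o))$ and with a uniformly random sign, where
$$\pi(S,t)=16^{-\mathrm{dist}(t,S)}\,2^{-\lceil\log|S|\rceil}.$$

For a key $\kappa=(c,t,i)$, let $U_\kappa$ be the set of objects $o$ such that $t(o)=t$, $z(o)\equiv i\pmod{\rho(c,t)}$, and none of the assignments in $c$ falsifies a literal of $m'_o$.

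We extend $m'_o$ to a monomial $m_o$ by four further kinds of variables. Each of them occurs only in the monomials mentioned.

1. For each ordered pair of different keys $\kappa,\kappa'$ there is a *duel variable*. It occurs positively in $m_o$ for $o\in U_\kappa\setminus U_{\kappa'}$ and negatively for $o\in U_{\kappa'}\setminus U_\kappa$.
2. For each key $\kappa$ there are $\lceil\log M\rceil$ *name variables*. For $o\in U_\kappa$ they all occur in $m_o$, and their signs spell the number of $o$ in a fixed enumeration of the objects.
3. For each $j\in[J]$ there are $k$ *group variables*. For $o=(j,x)$ they all occur in $m_o$, and their signs spell $x$.
4. For each two different objects there is a *separating variable*. It occurs positively in one of their monomials and negatively in the other.

Finally, let

$$f=\bigvee_o m_o.$$

The number $\nu$ of variables is $2^{O(k)}$. All probabilities are dyadic, and the monomials can be generated in time $2^{O(k)}$. The set of variables depends on $\Gamma$ but not on the random choices for the objects.

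Theorem 6 is a consequence of the following three lemmas.

**Lemma 7:** *A decision tree for $f$ of size $2^{Jk+O(k)}$ can be computed from the monomials in time $2^{O(Jk)}$.*

**Lemma 8:** *If $\Phi$ is satisfiable, then $\mathrm{DT}(f)\le2^{O(k)}$ for all outcomes of the random choices.*

**Lemma 9:** *If for the chosen $\Gamma$ the Adversary has a strategy as in Theorem 3(ii), then $\mathrm{DT}(f)\ge2^{Jk/128}$ with probability $1-o(1)$ over the choices for the objects.*

The algorithm outputs the tree of Lemma 7. Lemma 8 covers satisfiable formulas, and Lemma 9 together with Theorem 3(ii) covers unsatisfiable ones. □

We call an object $o$ *alive* after a sequence of queries if no literal of $m_o$ has been falsified. If at most one object is alive, the remaining subfunction is a constant or a monomial. It then has a tree with at most $\nu+1$ leaves.

**Proof of Lemma 7:** Query all $Jk$ group variables. Afterwards at most $J$ objects are alive. As long as two objects are alive, query their separating variable, which eliminates one of them. Then evaluate the remaining monomial, if there is one. The tree has at most $2^{Jk+J}(\nu+1)$ leaves, and each node can be constructed in time $2^{O(k)}$. □

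**Proof of Lemma 8:** The tree first follows the strategy of Theorem 3(i). It obtains the answer to $(q,S)$ by reading the $16|S|$ variables of the block. This takes $O(k)$ queries on each path.

Consider the end of such a path, and let $B$ be the set of marked slots. Its density is at least $k/(160Z)=\Omega(1)$. For each slot $t$ choose a nearest slot in $B$ and a conflict marking it. Together with the slot sets used and the assignments read on the path, this conflict forms a certificate $c_t$ with $\rho(c_t,t)\le1+\mathrm{dist}(t,B)$. Consider all keys

$$(c_t,t,i),\qquad t\text{ a slot},\quad0\le i<\rho(c_t,t).$$

By (3), their number is at most $Z+\sum_t\mathrm{dist}(t,B)=O(k)$.

The sets $U_\kappa$ of these keys are pairwise disjoint. They contain every object $o$ that is alive, because the assignments in $c_{t(o)}$ are part of the path and thus falsify no literal of $m'_o$.

While two of the keys remain, the tree queries their duel variable. By disjointness, each value eliminates all objects in one of the two sets, and we discard the corresponding key. After $O(k)$ duels, all objects that are alive lie in a single set $U_\kappa$. The tree reads the $O(k)$ name variables of $\kappa$, after which at most one object is alive. The depth up to this point is $O(k)$, so the total size is at most $2^{O(k)}(\nu+1)=2^{O(k)}$. □

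**Proof of Lemma 9:** Fix $\Gamma$ and the strategy, and let $L=Jk/64$. A *path* is a sequence of at most $L$ different variables together with values. Along a path we pass questions to the Adversary in a fixed order:

- For an answer variable of the block $(q,S)$, we pass $q$.
- For a duel or name variable, we pass all questions in the certificates of its at most two keys.

These are at most $2(D+2)L\le k^3$ questions. For a question $q$ that has been passed and any block $(q,S)$, let $y(q,S)$ be the codeword of the first message that is mapped to the Adversary's answer.

A step of the path is *bound* if it queries an answer variable whose partner was queried earlier. All other steps are *free*. The path is *legal* if in each bound step the parity of the two partners equals the corresponding bit of $y(q,S)$. The set of legal paths does not depend on the random choices for the objects. It has at most $(2\nu+1)^L=2^{O(k^3)}$ elements.

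We show that for each legal path

$$\Pr[\text{no object is alive after the path}]\le\exp(-2^{k/4}).\tag{4}$$

Fix a legal path. Its values on the answer variables can be extended to an assignment $\alpha$ to all blocks of passed questions such that each of these blocks $(q,S)$ has the word $y(q,S)$. Let $\mathcal K$ be the set of keys of the duel and name variables on the path.

Let $\kappa=(c,t,i)\in\mathcal K$. The Adversary has answered all questions of $c$ but has not given all answers of the conflict. Hence, $c$ contains an assignment $\beta$ to a block $(q,S)$ that gives an answer different from the Adversary's. By (1), the word of $\beta$ differs from $y(q,S)$ in at least $|S|$ positions. We fix a set $Y_\kappa$ of $|S|$ variables of this block on which $\beta$ and $\alpha$ differ.

We say that $\kappa=(c,t,i)$ *concerns* $o$ if $t(o)=t$ and $z(o)\equiv i\pmod{\rho(c,t)}$. An object $o$ is *safe* if the following conditions hold.

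- **(a)** No literal of $m'_o$ is falsified by the path.
- **(b)** For each $\kappa\in\mathcal K$ that concerns $o$, the monomial $m'_o$ contains a literal over $Y_\kappa$ that is true under $\alpha$.

The literal in (b) is falsified by the certificate of $\kappa$. Thus a safe object lies in no set $U_\kappa$ with $\kappa\in\mathcal K$. Together with (a), this shows that no answer, duel or name variable of the path eliminates it.

We estimate the probability of being safe. First condition on $t(o)=t$ and $z(o)=z$. For an answer variable $\xi$, let $S(\xi)$ be the slot set of its block. Since $1-x/2\ge2^{-x}$ for $x\in[0,1]$, condition (a) has probability at least $2^{-\sum_\xi\pi(S(\xi),t)}$, where $\xi$ ranges over the answer variables of the path.

Next, let $\kappa=(c,t,i)\in\mathcal K$ concern $o$, and let $Y_\kappa$ lie in the block $(q,S)$. Put $d=\mathrm{dist}(t,S)\le\rho(c,t)-1$. The requirement for $\kappa$ in (b) holds with probability

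$$1-\left(1-\frac{\pi(S,t)}2\right)^{|S|}\ge1-\exp\left(-\frac{16^{-d}}4\right)\ge\frac{16^{-d}}8\ge2^{-4\rho(c,t)}.$$

Each variable in the domain of $\alpha$ has one of three states in $m'_o$. We order them as follows: it occurs in a literal false under $\alpha$, it does not occur, or it occurs in a literal true under $\alpha$. The states are independent, and all events considered are increasing. By the Harris–FKG inequality, the conditional probability of being safe is at least $2^{-\Lambda(t,z)}$, where

$$\Lambda(t,z)=\sum_\xi\pi(S(\xi),t)+\sum_{\substack{(c,t,i)\in\mathcal K\\ z\equiv i\ (\mathrm{mod}\ \rho(c,t))}}4\rho(c,t).$$

We average $\Lambda$ over $t$ and $z$. At most $8^d|S|$ slots have distance $d$ from $S$. Hence,

$$\sum_t\pi(S,t)\le\sum_{d\ge0}8^d16^{-d}=2,$$

and each answer variable contributes at most $2/Z$ to the average. A key $(c,t,i)$ with $\rho=\rho(c,t)$ concerns $o$ with probability at most $\lceil Z/\rho\rceil/Z^2\le2/(\rho Z)$. It therefore contributes at most $8/Z$. Each step of the path accounts for at most one answer variable or at most two keys. Consequently, the average of $\Lambda$ is at most $16L/Z\le k/4$. By Jensen's inequality, each object is safe with probability at least $2^{-k/4}$.

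For some $j\in[J]$, the path contains at most $L/J=k/64$ of the group variables of $j$. At least $2^{63k/64}$ objects $(j,x)$ are not eliminated by group variables. The separating variables on the path eliminate at most $L$ of them. This leaves a set of at least $2^{k/2}$ objects that is determined by the path alone. Each of them is alive if it is safe, and they are safe independently. This proves (4).

By the union bound, with probability $1-o(1)$ some object is alive after every legal path. Assume that this is the case. Then no legal path restricts $f$ to the constant 0. It does not restrict $f$ to the constant 1 either. Every monomial has at least $M-1-L$ unassigned separating variables, so a random completion satisfies $f$ with probability at most $M2^{-(M-1-L)}<1$.

Now take a tree of minimum size for $f$. Walk down from its root, choosing the legal value in bound steps and a fair random bit in free steps. The walk reaches depth $L$, since no legal path ends in a leaf. Every bound step is preceded by the free step for its partner, so at least $L/2$ of the $L$ steps are free. Each node of depth $L$ is therefore reached with probability at most $2^{-L/2}$. There are at least $2^{L/2}=2^{Jk/128}$ such nodes, and hence at least as many leaves. □

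## 5. The Nonapproximability Result for MinDT

The tree produced in Theorem 6 may be much larger than the optimum even for unsatisfiable formulas. This does no harm, because the output of an algorithm for MinDT is again an instance for the same function.

**Proof of Theorem 1:** Let $\mathcal A$ be a polynomial time algorithm with the performance ratio $N/2^{\psi(N)}$ for all large $N$, where $\psi(N)/\sqrt{\log N}\to\infty$. At first let $\mathcal A$ be deterministic. Fix a rational $\varepsilon\in(0,1)$.

Given $\Phi$, apply Theorem 6 with $J=\lceil\varepsilon k\rceil$, and put $N_0=2^{Jk/128}$. As long as the current tree has size at least $N_0$, replace it by the output of $\mathcal A$. Reject if one of these steps fails to reduce the size by a factor of at least 2. Accept as soon as the size is less than $N_0$.

If $\Phi$ is not satisfiable, then with probability $1-o(1)$ there is no equivalent tree of size less than $N_0$, and we reject.

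If $\Phi$ is satisfiable, consider a step with input size $N\ge N_0$. We have $\sqrt{\log N}\ge k\sqrt{\varepsilon/128}$. For large $n$ this implies $\psi(N)\ge c_0k+1$. The output has size at most

$$2^{c_0k}\cdot N/2^{\psi(N)}\le N/2.$$

Hence, we accept.

There are $O(k^2)$ steps, each on a tree of size at most $2^{c_0Jk}$. For large $n$ we have $Jk\le2\varepsilon k^2\le256\varepsilon n$. The total time is $2^{O(\varepsilon n)}$, where the constant depends on $\mathcal A$ but not on $\varepsilon$. Since $\varepsilon$ can be arbitrarily small, rETH fails.

Now let $\mathcal A$ guarantee size $s^{o(\log s)}$. If $\Phi$ is satisfiable, then $s\le2^{c_0k}$, and a single application gives a tree of size $2^{o(k^2)}$, which is less than $N_0$ for large $n$. Accepting iff the output is smaller than $N_0$ again contradicts rETH.

If $\mathcal A$ is randomized, repeat each call $k$ times and keep the smallest tree among the input and those outputs that are equivalent to it. This adds at most $O(k^2)\cdot3^{-k}=o(1)$ to the error probability. □

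## 6. A Matching Approximation Algorithm for MinDT

Ehrenfeucht and Haussler [6] use the fact that one subtree of the root contains at most half of the leaves. We replace the factor 2 by an arbitrary integer $K$. The price is an exhaustive search at the nodes where both subtrees are large.

**Lemma 10:** *There is a deterministic algorithm that receives a tree of size $N$ for $f$ and integers $K\ge2$ and $s\ge1$, runs in time $(Ks)^{O(K\log(2s))}\mathrm{poly}(N)$, and either fails or outputs a tree for $f$ of size at most $(2Ks)^{1+\log_Ks}$. It does not fail if $\mathrm{DT}(f)\le s$.*

**Proof:** If $f$ has $s$ or more essential variables, then $\mathrm{DT}(f)>s$ and the algorithm fails. Otherwise it uses a procedure $\mathrm{Build}(f',i,b)$, where $f'$ is a subfunction of $f$, $i\ge0$ and $0\le b<K$. Subfunctions are represented by restrictions of the input tree.

The call $\mathrm{Build}(f',0,0)$ returns a leaf if $f'$ is constant and fails otherwise. For $i>0$, the call $\mathrm{Build}(f',i,0)$ runs $\mathrm{Build}(f',i-1,K-1)$. For $b\ge1$ the procedure works as follows, where $x$ ranges over the essential variables of $f'$.

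1. If $\mathrm{Build}(f',i,0)$ succeeds, return its result.
2. Otherwise search for $x$ and $a\in\{0,1\}$ such that $\mathrm{Build}(f'_{|x=a},i,0)$ succeeds. For the first such pair, return a tree with root $x$, with this result as its $a$-subtree, and with $\mathrm{Build}(f'_{|x=1-a},i,b)$ as its other subtree. Fail if the last call fails.
3. If there is no such pair, try all $x$ and all $b_0,b_1\ge1$ with $b_0+b_1=b$. If both $\mathrm{Build}(f'_{|x=0},i,b_0)$ and $\mathrm{Build}(f'_{|x=1},i,b_1)$ succeed, return their results joined by a root $x$. Fail if this never happens.

Every returned tree represents $f'$. We claim that the call succeeds if $\mathrm{DT}(f')<(b+1)K^i$. We use induction on $Ki+b$ and then on the number of essential variables. For $i=b=0$ the condition is never met. For $i>0$ and $b=0$ the claim is that for $(i-1,K-1)$.

Let $b\ge1$. Step 1 succeeds for constant functions, directly if $i=0$ and by induction if $i>0$. If Step 2 finds a pair, its last call succeeds, because the restriction has fewer essential variables and no larger optimum.

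If Step 3 is reached, consider a minimum tree for $f'$. Its root variable $x$ is essential. The sizes $s_0$ and $s_1$ of its subtrees are both at least $K^i$, since Step 2 found no pair. Put $b_0=\lfloor s_0/K^i\rfloor\ge1$ and $b_1=b-b_0$. From $s_0+s_1<(b+1)K^i$ we get $b_1\ge\lfloor s_1/K^i\rfloor\ge1$. Both calls for $x,b_0,b_1$ succeed by induction. This proves the claim.

To bound size and time, we regard the last call in Step 2 as a loop. It is repeated at most $s-1$ times. Let $B_i$ be the largest size of an output of $\mathrm{Build}(\cdot,i,0)$. Each repetition attaches a tree of size at most $B_i$, and a successful loop ends in Step 1 or Step 3. By induction on $b\ge1$, the output of $\mathrm{Build}(\cdot,i,b)$ has size at most $(2b-1)sB_i$. Hence, $B_0=1$ and $B_{i+1}\le2KsB_i$.

The algorithm runs $\mathrm{Build}(f,i,0)$ with $i=\lfloor\log_Ks\rfloor+1$. Since $K^i>s$, this call succeeds if $\mathrm{DT}(f)\le s$. Its output has size at most $(2Ks)^i$. Including its loop, each call makes at most $4Ks^2$ further calls, all with a smaller value of $Ki+b$. The recursion depth is at most $K\log(2s)$, which gives the time bound. □

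**Proof of Theorem 2:** Choose an integer $K\ge2$ with $\log K\ge2/\delta$. Run the algorithm of Lemma 10 for all size parameters $s'\le N$ with $\delta\log^2s'\le\log N$. Return the smallest tree among the results and the input. As $K$ is constant, each run takes time $2^{O(1+\log^2s')}\mathrm{poly}(N)=\mathrm{poly}(N)$.

Let $s=\mathrm{DT}(f)$. If $\delta\log^2s>\log N$, the input already has size less than $s^{\delta\log s}$. Otherwise the run with $s'=s$ succeeds, and the logarithm of the size of its output is at most

$$(\log s+\log(2K))\left(1+\tfrac\delta2\log s\right)\le\delta\log^2s+O(1).$$

This proves the first statement.

For the second statement let $\delta=1/(2C^2)$. If $s\ge2^{C\sqrt{\log N}}$, the ratio is at most $N/s\le N/2^{C\sqrt{\log N}}$. Otherwise the output has size $O(\sqrt N)$, which is at most $N/2^{C\sqrt{\log N}}$ for large $N$. □

Finally, we justify the remark on NP-hardness in the introduction. Let $\psi(N)=\frac12\sqrt{\log N\log\log N}$, and apply Lemma 10 with $K=\lceil\log N\rceil$ and the size parameter $\lceil2^{\psi(N)}\rceil$. The running time is quasipolynomial in $N$. If the algorithm succeeds, its output has size at most $N^{1/4+o(1)}$. If it fails, then $\mathrm{DT}(f)>2^{\psi(N)}$, and we return the input. For large $N$ the ratio is at most $N/2^{\psi(N)}$ in both cases. Theorem 1 excludes this ratio in polynomial time under rETH, but attaining it is not NP-hard unless every problem in NP has a quasipolynomial time algorithm.
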